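\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Packet Latency without Control Bits\\ in Adversarial Multiple Access Channels with Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting by $n$ stations on a channel without collision detection, when messages carry no control bits. An adversary injects packets at rate $\rho$ and jams rounds at rate $\lambda$, with burstiness $\beta$. We give an algorithm that knows nothing about the adversary and has latency polynomial in $n$, $\beta$ and $1/\eps$ whenever $\eps=1-\rho-\lambda>0$. This disproves a conjecture of Anantharamu, Chlebus, Kowalski and Rokicki. We also determine the best latency when the adversary's type is known, for fixed $\lambda$, large $n$ and $\beta$, and small $\eps$. Up to logarithmic factors, it is $(n+\beta)/\eps$ for $0<\lambda<1/e$ and $n\beta+(n+\beta)/\eps$ for $1/e<\lambda<1/2$. It is $\Theta(n\beta/\eps)$ for $1/2<\lambda<1$.
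\end{abstract}

\section{Introduction}

This paper is about deterministic broadcasting on a shared channel that an adversary both loads with packets and jams. Without collision detection, a station that hears nothing cannot tell whether the scheduled sender had nothing to send or was jammed. Control messages remove this difficulty, because an idle station can announce that it is idle. We investigate \emph{non-adaptive} algorithms, which transmit packets and nothing else.

Let the adversary have injection rate $\rho$, jamming rate $\lambda$ and burstiness component $\beta$. Throughout, we write
\[
\mu=1-\lambda,\qquad \eps=1-\rho-\lambda>0,\qquad \ell=\log_2(n\beta/\eps).
\]
Anantharamu et al.~\cite[Theorem 6]{ACKR} showed that their non-adaptive algorithm \textsc{OF-JRRW}$(J)$ has latency at most
\begin{equation}\label{eq:old}
\frac{2(\beta+1)n}{\mu\eps}+\frac{\beta(\mu+\rho)}{\mu^2},
\end{equation}
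when its code contains the maximum number $J$ of consecutive rounds that can be jammed. They conjectured that some such knowledge is indispensable: for large $n$, every non-adaptive algorithm should be unstable against some adversary with $\rho+\lambda<1$~\cite[Conjecture 3]{ACKR}. We address both the assumption and the bound.

\paragraph{A summary of the results.}
The conjecture is false. For each integer $p\ge2$, we give a non-adaptive algorithm whose code depends only on $n$ and $p$, and whose latency is
\[
\cO\bigl(n^2(\beta/\mu)^{1+2/p}+(n/\eps)^{p+6}\bigr)
\]
against every adversary with $\eps>0$ (Theorem~\ref{thm:universal}). A station uses the channel's feedback only in rounds in which it transmits.

Next we let the code depend on the adversary, as in~\eqref{eq:old}, and ask when the product $n\beta$ is necessary. The answer changes at two jamming rates; see Table~\ref{tab:results}. Below $1/e$, the product can be replaced by a sum, up to logarithmic factors. For example, with fixed rates and $\beta=n$, the latency bound drops from order $n^2$ to $\cO(n\log^2n)$. Between $1/e$ and $1/2$, the product is unavoidable but need not be divided by $\eps$. Above $1/2$, latency $\Theta(n\beta/\eps)$ is optimal.

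\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
Jamming rate & Upper bound & Proved & Lower bound & Proved\\
\hline\hline
$0<\lambda<\frac1e$ & $\cO\bigl(\frac{(n+\beta\log n)\ell}{\eps}\bigr)$ & Thm~\ref{thm:select} & $\Omega\bigl(\frac{n+\beta}{\eps}\bigr)$ & Thm~\ref{thm:sum}\\
\hline
$\frac1e<\lambda<\frac12$ & $\cO\bigl(n\beta\ell+\frac{n\ell+\beta}{\eps}\bigr)$ & Thm~\ref{thm:carrier} & $\Omega\bigl(n\beta+\frac{n+\beta}{\eps}\bigr)$ & Thms~\ref{thm:e},~\ref{thm:sum}\\
\hline
$\frac12<\lambda<1$ & $\frac{8n\beta}{\eps}$ & Thm~\ref{thm:token} & $\Omega\bigl(\frac{n\beta}{\eps}\bigr)$ & Thm~\ref{thm:half}\\
\hline
\end{tabular}
\caption{\label{tab:results}Latency of deterministic non-adaptive algorithms without collision detection, when the adversary's type is known. Constants depend only on $\lambda$. The lower bounds assume that $n$, $\beta$ and $1/\eps$ exceed a constant depending on $\lambda$.}
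\end{table}

The upper bound $8n\beta/\eps$ holds for every jamming rate. It comes from a sharper analysis of \textsc{OF-JRRW}$(J)$ that removes the factor $1/\mu$ from~\eqref{eq:old}. With control bits, latency $\cO(n/\eps+\beta/\mu)$ is attainable~\cite[Theorem 8]{ACKR}, so the lower bounds for $\lambda>1/e$ separate adaptive from non-adaptive algorithms.

\paragraph{Previous work on adversarial channels.}
Deterministic broadcasting by stations with queues under adversarial injection was introduced by Chlebus et al.~\cite{CKR09,CKR12}. The closest work to ours is~\cite{ACKR}, and we know of no later improvement of~\eqref{eq:old}. Three later papers concern channels without jamming. Aldawsari et al.~\cite{ACK} studied restricted and randomized adversaries. Garncarek et al.~\cite{GJK} studied the stability of policies that see only their local queues. Chlebus et al.~\cite{CHJKK} gave a routing algorithm that enlarges its time windows and encodes numbers by transmitting or withholding plain packets; both ideas appear here.

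\paragraph{Related work.}
For randomized contention resolution with jamming and without collision detection, see Bender et al.~\cite{BKKP} and Chen et al.~\cite{CJZ}. Our Lemma~\ref{lem:select} is a jamming-tolerant form of the schedules of Koml\'os and Greenberg~\cite{KG}. Using a known transmitter to test whether other stations are silent is an established technique in radio networks; see Kowalski and Pelc~\cite{KP}. The proof of Lemma~\ref{lem:hide} adapts to non-linear functions the stratified use of the local lemma by Harvey~\cite{Harvey}. The proof of Theorem~\ref{thm:half} uses the method of restoring density by fixing coordinates, from G\"o\"os et al.~\cite{GLMWZ}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} gives the model and Section~\ref{sec:algs} the algorithms. Their latency is bounded in Sections~\ref{sec:unknown} and~\ref{sec:known}. Sections~\ref{sec:e} and~\ref{sec:heavy} contain the lower bounds, and Section~\ref{sec:end} lists what remains open.

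\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{ACKR}, with jamming and without collision detection.

\paragraph{The channel.}
There are $n\ge2$ stations, with names in $[n]=\{0,\dots,n-1\}$. They know $n$ and share a clock that counts rounds from zero. A round is either \emph{jammed} or \emph{clear}. A packet is \emph{heard} if the round is clear and exactly one station transmits. Otherwise the round is \emph{void}, and the stations do not learn why.

\paragraph{The adversary.}
An adversary of type $(\rho,\lambda,\beta)$, for an integer $\beta\ge1$, injects at most $\rho t+\beta$ packets and jams at most $\lambda t+\beta$ rounds in any $t$ consecutive rounds. So at least $\mu t-\beta$ of these rounds are clear. A packet can first be transmitted in the round after its injection.

\paragraph{Algorithms and performance.}
All algorithms are deterministic and non-adaptive. A message is a bare packet, whose content the algorithm cannot use, and a station with an empty queue is silent. The action of a station is determined by its name, its own past injections, and which past rounds were void. A station that transmits in a non-void round knows that the heard packet was its own. Queues are first-in-first-out.

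\emph{Latency} is the supremum, over executions and packets, of the time from injection until the packet is heard. Latency $L$ implies that at most $\rho L+\beta$ packets are queued after any round, so bounded latency implies stability.

\paragraph{Probabilistic tools.}
We use two standard facts; see~\cite{AS,McD}.

The \emph{bounded differences inequality} concerns a function $Z$ of $N$ independent variables, where changing one variable changes $Z$ by at most $d$. For $a>0$, each of the events $Z\ge\mathbb{E}Z+a$ and $Z\le\mathbb{E}Z-a$ has probability at most $\exp(-2a^2/(Nd^2))$.

The \emph{local lemma} concerns finitely many events, each determined by a subset of a collection of independent variables. Suppose there are weights $y_{\cE}\in(0,1)$ such that $\Pr[\cE]\le y_{\cE}\prod(1-y_{\cE'})$ for each event $\cE$, where the product is over the other events $\cE'$ sharing a variable with $\cE$. Then with positive probability none of the events occurs.

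\section{The Broadcast Algorithms}\label{sec:algs}

All the algorithms follow the old-go-first approach of~\cite{ACKR}: a packet waits for a phase that begins after its injection.

\paragraph{Algorithm \textsc{Escalate}$(p)$.}
Fix an integer $p\ge2$. For every power of two $v$, let
\[
C_v=2nv^p,\qquad F_v=vC_v=2nv^{p+1},\qquad T_v=nvF_v=2n^2v^{p+2}.
\]
Starting from round zero, time is divided into \emph{$v$-frames} of $F_v$ rounds, and into \emph{$v$-phases} of $T_v$ rounds. For $u<v$, every $v$-frame is a union of $u$-frames.

Each station has a private \emph{level}, initially $1$. A station at level $v$ regards a packet as \emph{old} if it was injected before the current $v$-phase began. Station $i$ at level $v$ obeys the following rules and is otherwise silent.
\begin{enumerate}
\item If it has an old packet when a $v$-frame begins, then it \emph{bids}: it transmits in each of the first $(n+i+1)v^p$ rounds of the frame, until it is heard.
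\item If it is heard while bidding, then it transmits in all later rounds of the frame, for as long as it has old packets.
\item If it still has an old packet after the last round of a $v$-phase, then its level is $2v$ from the next round on.
\end{enumerate}
A bid at level $v$ lasts at most $C_v$ rounds. Levels never decrease and are never communicated.

\paragraph{Census algorithms.}
The next two algorithms are for $\lambda<1/2$ and have $\beta$ in their code. In this range $\beta\le J<2\beta$, so the parameter $J$ of~\cite{ACKR} can be used in place of $\beta$. Neither algorithm needs $\rho$.

Executions consist of phases $k=1,2,\dots$ of variable length, common to all stations. Let $x_i$ be the number of packets injected into station $i$ in phase $k-1$, with $x_i=0$ for $k=1$. The stations know a number $S_k$ such that $x_i<2^{S_k}$ for all $i$, where $S_1=1$. They maintain a first-in-first-out list of \emph{bookings}. Each station knows the length of the list and which bookings it owns. The owner of the first booking is the \emph{head}.

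A phase begins with a \emph{census}. For every $i$ and $0\le s<S_k$ such that binary digit $s$ of $x_i$ is $1$, station $i$ makes exactly one \emph{report}. This is a packet heard in a round that all stations associate with $s$. The report appends to the list $2^s-1$ bookings owned by the sender. The other stations do not need to know who the sender is.

The phase ends with a \emph{delivery}. The head transmits in every round, and each packet heard deletes the first booking.

The reports and bookings of station $i$ account for exactly $x_i$ packets, so a station always has a packet when it is asked to transmit. Deleting $y$ bookings in a delivery takes at most $(y+\beta)/\mu\le2(y+\beta)$ rounds. Let $W_k$ be the duration of the census and $Y_k$ the length of the list after it. At most $W_k+2Y_k+3\beta$ packets are injected in phase $k$, so at the end of the census the stations set
\begin{equation}\label{eq:digits}
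S_{k+1}=\lceil\log_2(W_k+2Y_k+3\beta+1)\rceil .
\end{equation}

\paragraph{Algorithm \textsc{Select-Census}.}
A set $X$ of stations \emph{runs} a sequence $A_1,A_2,\dots$ of subsets of $[n]$ as follows. In the $t$th round, the transmitters are the members of $A_t\cap X$ not yet heard in this run. The algorithm uses the sequence of Lemma~\ref{lem:select}, which depends on an upper bound $\lambda_0<1/e$ on the jamming rate. For each $s<S_k$ in turn, the stations whose digit $s$ is $1$ run this sequence. The delivery empties the list.

\paragraph{Algorithm \textsc{Carrier-Census}.}
If the census of phase $k$ appends at least $nS_{k+1}$ bookings, then the delivery stops when exactly $nS_{k+1}$ bookings remain. Otherwise it empties the list. A census processes the $nS_k$ pairs $(i,s)$ one by one, in one of two ways.

If the list is empty when the phase begins, then the census is \emph{slow}. Each pair gets $2\beta$ rounds, in which station $i$ transmits until heard, provided that its digit $s$ is $1$. One of these rounds is clear, since $2\beta\mu-\beta>0$.

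Otherwise the census is \emph{fast}. For a pair $(i,s)$, rounds of the following two kinds alternate until a packet is heard.
\begin{itemize}
\item[(a)] Station $i$ transmits if its digit is $1$. A packet heard is a report.
\item[(b)] The head transmits, and so does station $i$ if its digit is $1$. If $i$ is itself the head, then instead it transmits exactly when its digit is $0$. A packet heard deletes the first booking.
\end{itemize}
Exactly one of the two kinds has a single transmitter: kind (a) if the digit is $1$, and kind (b) if it is $0$. Each pair deletes at most one booking, so the $nS_k$ inherited bookings suffice.

\paragraph{Algorithm \textsc{OF-JRRW}$(J)$.}
This algorithm is from~\cite{ACKR}. In a phase, the stations take turns in the order of their names. In its turn, a station transmits until all the packets it received in the previous phase have been heard. A turn ends after $J+1$ consecutive void rounds within it.

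\section{Latency against Unknown Adversaries}\label{sec:unknown}

We show that the levels in \textsc{Escalate}$(p)$ stay bounded. First we relate levels to waiting times.

\begin{lemma}\label{lem:age}
Consider a packet pending in some round. If its station has level at most $v$ in this round, then the packet was injected fewer than $3T_v$ rounds earlier. If the level is less than $v$, then it was injected fewer than $T_v/4$ rounds earlier.
\end{lemma}

\begin{proof}
Any $2T_u$ consecutive rounds after the injection contain a whole $u$-phase in which the packet is old. By rule~3, the packet spends at most $2T_u$ rounds at level $u$. Since $T_{2u}\ge16T_u$, we have $\sum_{u<v}2T_u\le2T_v/15$, and both claims follow.
\end{proof}

For the rest of this section, let $v$ be the least power of two such that
\begin{equation}\label{eq:v}
v^p\ge\max\Bigl\{\frac{2\beta}{\mu},\ \frac{16}{\eps}\Bigl(\frac{64n}{\eps}\Bigr)^{p+1}\Bigr\}.
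\end{equation}
In particular, $v\ge64/\eps$. The next lemma says that lower levels rarely disturb a station that keeps transmitting. Stations at very low levels are forced to move up, and those at intermediate levels bid in only a small fraction of the rounds.

\begin{lemma}\label{lem:noise}
Let $I$ be an interval of at least $v^p$ rounds in a $v$-frame. Suppose that $I$ avoids the first $nv^p$ rounds of the frame and ends within $2n|I|$ rounds of the frame's start. If some station at level $v$ transmits in every round from the start of the frame to the end of $I$, then stations at lower levels transmit in at most $\eps|I|/4$ rounds of $I$.
\end{lemma}

\begin{proof}
No other station is heard from the start of the frame to the end of $I$. Every lower-level frame that meets $I$ begins in this period. So every lower-level transmission in $I$ belongs to an unsuccessful bid made in this period. Let $\theta$ be the power of two with $32/\eps\le\theta<64/\eps$.

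Consider first the levels $u<\theta$. A station that bids at level $u$ and is not heard leaves this level when the current $u$-phase ends. It therefore makes at most $nu$ bids at level $u$ in the period. The total duration of these bids, over all stations and all $u<\theta$, is at most
\[
n\sum_{u<\theta}nu\,C_u=2n^3\sum_{u<\theta}u^{p+1}\le n^3\theta^{p+1}\le\Bigl(\frac{64n}{\eps}\Bigr)^{p+1}\le\frac{\eps|I|}{16}.
\]

Now consider the levels $\theta\le u<v$. A bid that starts together with the $v$-frame lasts at most $C_u\le nv^p$ rounds and misses $I$. So level $u$ matters only if $F_u\le2n|I|$, that is, $u^{p+1}\le|I|$. Bids at level $u$ are confined to the first $C_u$ rounds of each $u$-frame, so they cover at most $|I|/u+C_u$ rounds of $I$. Summing over the relevant powers of two gives at most
\[
\frac{2|I|}{\theta}+4n|I|^{p/(p+1)}\le\frac{\eps|I|}{16}+\frac{\eps|I|}{16},
\]
because $|I|^{1/(p+1)}\ge64n/\eps$.
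\end{proof}

\begin{lemma}\label{lem:frame}
Suppose that no level exceeds $v$ during a $v$-frame, and that some station bids at level $v$ in it. Let $i$ be the largest name of such a station. Then either $i$ has no old packets after the frame, or an old packet of $i$ is heard in all but at most $\eps F_v/2$ of the clear rounds of the frame.
\end{lemma}

\begin{proof}
Suppose that the bid of $i$ fails, and let $I$ be its last $v^p$ rounds. The other bidders at level $v$ are not heard and stop before $I$. The interval $I$ has at least $\mu v^p-\beta\ge\mu|I|/2>\eps|I|/4$ clear rounds. By Lemma~\ref{lem:noise}, station $i$ transmits alone in one of them, a contradiction.

So the bid succeeds. If $i$ still has old packets after the frame, then it transmits throughout the frame, and no other station at level $v$ transmits after the first $C_v$ rounds. Apply Lemma~\ref{lem:noise} to the remaining $F_v-C_v\ge F_v/2$ rounds. Station $i$ is heard in all the clear rounds of the frame except at most $C_v+\eps F_v/4\le\eps F_v/2$.
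\end{proof}

\begin{theorem}\label{thm:universal}
Let $p\ge2$ be an integer. Against any adversary of type $(\rho,\lambda,\beta)$ with $\rho+\lambda<1$, algorithm \textsc{Escalate}$(p)$ is stable and has latency
\[
\cO\bigl(n^2(\beta/\mu)^{1+2/p}+(n/\eps)^{p+6}\bigr),
\]
where the constant depends only on $p$.
\end{theorem}

\begin{proof}
We claim that no level ever exceeds $v$. Suppose otherwise, and let $P$ be the first $v$-phase after which a station moves to level $2v$. Call a packet old if it was injected before $P$. That station holds an old packet throughout $P$. By Lemma~\ref{lem:age}, it is at level $v$ in the last $3T_v/4$ rounds of $P$, and so it bids in each $v$-frame of these rounds.

Let $Q$ be the longest final segment of $P$ consisting of $v$-frames with a bid at level $v$. Its length $t$ is at least $3T_v/4$. At most $\rho t+\beta$ old packets are pending when $Q$ begins, for the following reasons.
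\begin{itemize}
\item If $Q=P$, then all of them were injected in the preceding $v$-phase. An earlier packet would be at a station of level $v$ in the last round of that phase, by Lemma~\ref{lem:age}. This station would then move to level $2v$, contrary to the choice of $P$.
\item If $Q\ne P$, then all of them were at stations of level less than $v$ when the frame preceding $Q$ began. By Lemma~\ref{lem:age}, they were injected in an interval of at most $T_v/4\le t$ rounds.
\end{itemize}

A station runs out of old packets at most once in $P$. So the first alternative of Lemma~\ref{lem:frame} holds in at most $n$ frames of $Q$, which take at most $nF_v=T_v/v\le\eps t/4$ rounds. The number of old packets heard in $Q$ is therefore at least
\[
\mu t-\beta-\frac{\eps t}{2}-\frac{\eps t}{4}=\rho t+\frac{\eps t}{4}-\beta .
\]
This exceeds $\rho t+\beta$, since $\eps t\ge\eps v^{p+2}\ge64v^p\ge128\beta$. The contradiction proves the claim.

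By Lemma~\ref{lem:age}, latency is at most $3T_v=6n^2v^{p+2}$. By~\eqref{eq:v}, this is
\[
\cO\bigl(n^2(\beta/\mu)^{1+2/p}+n^{p+5+2/p}\,\eps^{-(p+4+4/p)}\bigr),
\]
and both $p+5+2/p$ and $p+4+4/p$ are at most $p+6$.
\end{proof}

\section{Latency with Known Burstiness}\label{sec:known}

In this section, $\tau_k$ is the duration of phase $k$, with $\tau_0=0$. We begin with a bound valid for all jamming rates.

\begin{theorem}\label{thm:token}
If $\rho+\lambda<1$ and $J=\lfloor\beta/\mu\rfloor$, then \textsc{OF-JRRW}$(J)$ has latency at most $8n\beta/\eps$.
\end{theorem}

\begin{proof}
At most $J$ consecutive rounds are jammed, so no turn ends prematurely. We apply the jamming constraint to each turn separately. A turn with $x$ packets lasts at most $(x+\beta)/\mu+J+1\le(x+2\beta+1)/\mu$ rounds. Hence
\[
\mu\tau_k\le\rho\tau_{k-1}+\beta+n(2\beta+1)\le\rho\tau_{k-1}+4n\beta .
\]
By induction, $\tau_k\le4n\beta/\eps$. A packet is pending in at most two phases.
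\end{proof}

\subsection{Jamming rates below $1/e$}

\begin{lemma}\label{lem:select}
Fix $\lambda_0<1/e$. For all $n$ and $\beta$, there is a sequence of $\cO(n+\beta\log n)$ subsets of $[n]$ such that, if any set of stations runs it against an adversary with $\lambda\le\lambda_0$ and burstiness component $\beta$, then every member of the set is heard.
\end{lemma}

\begin{proof}
Let $\gamma=(1/e-\lambda_0)/3$. For $1\le m\le n$, we construct a \emph{stage} that reduces the number of unheard participants from at most $m$ to at most $(1-\gamma)m$. Choose
\[
N=\bigl\lceil(m\ln(2en/m)+\beta)/\gamma^2\bigr\rceil
\]
independent random sets, each containing every station independently with probability $1/m$.

Fix $Y\subseteq X\subseteq[n]$ with $|X|\le m$ and $|Y|>(1-\gamma)m$. Call a set \emph{good} if it meets $X$ in exactly one element and this element is in $Y$. A random set is good with probability $\frac{|Y|}{m}(1-\frac1m)^{|X|-1}\ge\frac{1-\gamma}{e}$. So, except with probability at most $e^{-2\gamma^2N}$, the number of good sets is at least
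\[
(1/e-2\gamma)N=(\lambda_0+\gamma)N>\lambda_0N+\beta .
\]
There are at most $(2en/m)^m<e^{2\gamma^2N}$ pairs $(X,Y)$, so some choice of sets works for all of them. This choice is the stage.

Suppose that the stage starts with a set $X$ of at most $m$ unheard participants and ends with a set $Y$ of more than $(1-\gamma)m$. The round of every good set has a single transmitter, which is not heard. All these rounds are thus jammed, and this exceeds the adversary's limit.

Concatenate the stages for $m_0=n$ and $m_{j+1}=\lfloor(1-\gamma)m_j\rfloor$, until zero is reached. There are $\cO(\log n)$ stages. The function $m\ln(2en/m)$ increases on $(0,n]$ and $m_j\le(1-\gamma)^jn$, so $\sum_jm_j\ln(2en/m_j)=\cO(n)$.
\end{proof}

Two observations apply to both census algorithms. Phase $k$ inherits at most $nS_k$ bookings, so $Y_k\le\rho\tau_{k-1}+\beta+nS_k$. Since $\tau_k\le W_k+(Y_k+\beta)/\mu$, we obtain
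\begin{equation}\label{eq:rec}
\mu\tau_k\le\rho\tau_{k-1}+W_k+nS_k+2\beta .
\end{equation}
Next, let $T$ and $S=\lceil\log_2(9T)\rceil$ satisfy $T\ge nS+\beta$. Then
\begin{equation}\label{eq:step}
\tau_{k-1}\le T,\quad \tau_k\le T,\quad S_k\le S\qquad\text{imply}\qquad S_{k+1}\le S,
\end{equation}
because the argument of the logarithm in~\eqref{eq:digits} is at most $T+2(T+\beta+nS)+3\beta+1\le9T$.

\begin{theorem}\label{thm:select}
Fix $\lambda_0<1/e$. If $\lambda\le\lambda_0$ and $\rho+\lambda<1$, then \textsc{Select-Census}, with $\lambda_0$ and $\beta$ in its code, has latency $\cO((n+\beta\log n)\ell/\eps)$.
\end{theorem}

\begin{proof}
Let $T=K(n+\beta\log_2n)\ell/\eps$ for a constant $K$, and $S=\lceil\log_2(9T)\rceil=\cO(\ell+\log K)$. We show by induction that $\tau_{k-1}\le T$ and $S_k\le S$. This holds for $k=1$.

If it holds for $k$, then $W_k=\cO((n+\beta\log n)S)$ by Lemma~\ref{lem:select}. So $W_k+nS+2\beta\le\eps T$ when $K$ is large enough in terms of $\lambda_0$. Now~\eqref{eq:rec} gives $\mu\tau_k\le\rho T+\eps T=\mu T$, and~\eqref{eq:step} gives $S_{k+1}\le S$.

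A packet is pending in at most two phases, so latency is at most $2T$.
\end{proof}

\subsection{Jamming rates below $1/2$}

\begin{theorem}\label{thm:carrier}
Fix $\lambda_0<1/2$. If $\lambda\le\lambda_0$ and $\rho+\lambda<1$, then \textsc{Carrier-Census}, with $\beta$ in its code, has latency $\cO(n\beta\ell+(n\ell+\beta)/\eps)$.
\end{theorem}

\begin{proof}
A slow census lasts $2\beta nS_k$ rounds. In a fast census, if $r$ rounds have been spent on one pair $(i,s)$, then at least $r/2-1$ of them were jammed. So every initial segment of $w$ rounds of the census satisfies $w/2-nS_k\le\lambda w+\beta$. A fast census therefore ends within $2(nS_k+\beta)/(1-2\lambda_0)$ rounds.

Let $T=K(n\beta\ell+(n\ell+\beta)/\eps)$, where $K$ is large enough in terms of $\lambda_0$, and let $S=\lceil\log_2(9T)\rceil=\cO(\ell+\log K)$. Assume inductively that $\tau_{j-1}\le T$ and $S_j\le S$ for all $j\le k$. By~\eqref{eq:step}, it suffices to show $\tau_k\le T$.

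If the census of phase $k$ is fast, then $W_k+nS+2\beta=\cO(nS+\beta)\le\eps T$, and~\eqref{eq:rec} gives $\tau_k\le T$.

If it is slow, then either $k=1$ or the previous census appended fewer than $nS_k$ bookings, in which case $Y_{k-1}\le2nS$. Either kind of census lasts $\cO(n\beta S)$ rounds, so $\tau_{k-1}=\cO(n\beta S)$. Then~\eqref{eq:rec} gives $\tau_k=\cO(n\beta S)\le T$.

Every booking is deleted by the end of the phase after the one in which it was made. So a packet is pending in at most three phases, and latency is at most $3T$.
\end{proof}

\section{A Lower Bound for Jamming Rates above $1/e$}\label{sec:e}

We show that the constant $1/e$ in Lemma~\ref{lem:select} and Theorem~\ref{thm:select} cannot be increased. For any fixed schedule, a sparse random set of stations produces a single transmitter in at most about a $1/e$ fraction of the rounds, on average. An adversary cannot save up more than $\beta$ units of its jamming allowance, so it needs a set for which this holds in every short interval at once.

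\begin{lemma}\label{lem:hide}
For every $0<\eta<1/2$ there are $c>0$ and $N_0$ with the following property. Let $n,b\ge N_0$, and let a sequence $(A_t)$ of subsets of $[n]$ consist of at most $cn$ blocks of $b$ sets each. Then there is a nonempty $X\subseteq[n]$ such that every block has at most $(1/e+\eta)b$ indices $t$ with $|A_t\cap X|=1$.
\end{lemma}

\begin{proof}
Choose $0<\delta<1$ with $e^{\delta-1}\le1/e+\eta/2$. Choose an integer $\kappa\ge2$ such that $\Pr[\mathrm{Bin}(\kappa,\delta)\le1]\le1/e$. Let $\alpha=\eta/(16\kappa)$, and let $R\ge1$ be so large that the numbers $y_s=\exp(-\alpha^2R2^{s/2})$ satisfy
\begin{equation}\label{eq:R}
\sum_{s\ge0}2^{s+1}y_s\le\alpha^2 .
\end{equation}
Put $N_0=8R\kappa$, $c=1/N_0$ and $D=\lfloor b/R\rfloor\ge b/(2R)$. Append one more block, made of $b$ copies of $[n]$. The number of sets is now at most $2cnb\le Dn/(2\kappa)$.

\emph{Step 1: truncating the sets.} Let $U\subseteq[n]$ maximize
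\[
\Phi(U)=D|U|-\sum_t\min\{\kappa,|A_t\cap U|\}.
\]
We have $\Phi(U)\ge\Phi([n])\ge Dn/2$, so $|U|\ge n/2\ge\kappa$. Let $r_t=\min\{\kappa,|A_t\cap U|\}$. We claim that there are sets $G_t\subseteq A_t\cap U$ with $|G_t|=r_t$, such that every station belongs to at most $D$ of them.

Consider a network with an arc of capacity $r_t$ from the source to each index $t$, an arc of capacity $1$ from $t$ to each station in $A_t\cap U$, and an arc of capacity $D$ from each station in $U$ to the sink. A cut whose source side contains exactly the stations $Y\subseteq U$ has capacity at least
\[
D|Y|+\sum_t\min\{\kappa,|A_t\cap(U\setminus Y)|\}=\sum_tr_t+\Phi(U)-\Phi(U\setminus Y)\ge\sum_tr_t .
\]
An integral maximum flow thus saturates the arcs leaving the source, and it defines the sets $G_t$.

\emph{Step 2: a random set.} Put each station of $U$ into $X$ independently with probability $\delta$. Call $t$ \emph{risky} if $|G_t\cap X|=1$, or if $r_t=\kappa$ and $G_t\cap X=\emptyset$. When $r_t<\kappa$ we have $G_t=A_t\cap U$, so every $t$ with $|A_t\cap X|=1$ is risky. An index is risky with probability at most $1/e+\eta/2$. For $r_t=\kappa$ this follows from the choice of $\kappa$. For $r_t<\kappa$ it follows from $r\delta(1-\delta)^{r-1}\le e^{\delta}r\delta e^{-r\delta}\le e^{\delta-1}$.

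Let $Z_B$ be the number of risky indices in a block $B$. It suffices to find $X$ such that
\begin{equation}\label{eq:goal}
Z_B\le\mathbb{E}Z_B+\eta b/2\qquad\text{for every block }B.
\end{equation}
Such an $X$ is nonempty, since for $X=\emptyset$ all $b$ indices of the appended block are risky, while $1/e+\eta<1$.

\emph{Step 3: controlling all the blocks.} Let $d_B(i)$ be the number of $t\in B$ with $i\in G_t$. Then
\[
\sum_id_B(i)\le\kappa b\qquad\text{and}\qquad\sum_Bd_B(i)\le D .
\]
For $-1\le s\le\lfloor\log_2D\rfloor$, define
\[
V_{B,s}=\{i:d_B(i)>D2^{-s-1}\},\qquad Z_{B,s}=\mathbb{E}[Z_B\mid X\cap V_{B,s}].
\]
We have $Z_{B,-1}=\mathbb{E}Z_B$, and $Z_{B,s}=Z_B$ for the largest $s$. For $s\ge0$, let $\cE_{B,s}$ be the event
\[
Z_{B,s}-Z_{B,s-1}>\alpha D2^{-s}\bigl(|V_{B,s}|+R2^{s/2}\bigr).
\]
It is determined by $X\cap V_{B,s}$. Given $X\cap V_{B,s-1}$, the variable $Z_{B,s}$ has mean $Z_{B,s-1}$. It depends on at most $|V_{B,s}|$ further independent choices, each of which changes it by at most $D2^{-s}$. If there are no such choices, then the event is impossible. Otherwise the bounded differences inequality applies, and in both cases
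\[
\Pr[\cE_{B,s}]\le\exp\bigl(-2\alpha^2(|V_{B,s}|+R2^{s/2})\bigr)\le y_s\exp(-2\alpha^2|V_{B,s}|).
\]

Give $\cE_{B,s}$ the weight $y_s$, which is at most $1/2$ by~\eqref{eq:R}. For each $s$, a station belongs to $V_{B,s}$ for at most $2^{s+1}$ blocks $B$. By~\eqref{eq:R}, the events that depend on a given station have total weight at most $\alpha^2$. Since $1-y\ge e^{-2y}$ for $0\le y\le1/2$, the product of $1-y$ over the events sharing a variable with $\cE_{B,s}$ is at least $\exp(-2\alpha^2|V_{B,s}|)$. By the local lemma, there is an $X$ for which no event $\cE_{B,s}$ occurs.

A station $i$ is in $V_{B,s}$ only if $D2^{-s}<2d_B(i)$. Hence $\sum_{s\ge0}D2^{-s}|V_{B,s}|\le\sum_i4d_B(i)\le4\kappa b$. Summing the increments over $s$, we obtain for this $X$
\[
Z_B-\mathbb{E}Z_B\le4\alpha\kappa b+\alpha DR\sum_{s\ge0}2^{-s/2}\le8\alpha\kappa b=\eta b/2,
\]
which is~\eqref{eq:goal}.
\end{proof}

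\begin{theorem}\label{thm:e}
Fix $\lambda_0>1/e$ and $\rho_0>0$. If $\lambda\ge\lambda_0$, $\rho\ge\rho_0$, and $n$ and $\beta$ exceed a constant depending on $\lambda_0$ and $\rho_0$, then every non-adaptive algorithm has latency $\Omega(n\beta)$ against the adversary of type $(\rho,\lambda,\beta)$.
\end{theorem}

\begin{proof}
Let $A_t$ be the set of stations $i$ that transmit in round $t$, if all earlier rounds are void and the only injection into $i$ is one packet in round $\lceil i/\rho\rceil$. Apply Lemma~\ref{lem:hide} to the first $\lfloor cn\rfloor b$ rounds, with $\eta=\min\{\lambda_0-1/e,1/4\}$ and $b=\lfloor\beta/2\rfloor$.

The adversary injects one packet into each $i\in X$ in round $\lceil i/\rho\rceil$. Among the first $\lfloor cn\rfloor b$ rounds, it jams those with $|A_t\cap X|=1$. An interval of $w$ rounds contains at most $\rho w+1$ injections. It meets at most two blocks without containing them, so at most $\lambda w+2b$ of its rounds are jammed. The adversary thus conforms to its type.

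By induction on $t$, the transmitters in round $t$ are $A_t\cap X$ and the round is void, throughout the first $\lfloor cn\rfloor b$ rounds. As $X\neq\emptyset$, latency is at least $\lfloor cn\rfloor b-\lceil n/\rho_0\rceil=\Omega(n\beta)$.
\end{proof}

\section{Lower Bounds for Heavy Traffic}\label{sec:heavy}

To obtain the factor $1/\eps$, we make an algorithm waste clear rounds repeatedly while the adversary injects and jams at nearly full rates. Fix an algorithm with finite latency $L$ against the type $(\rho,\lambda,\beta)$, where $\beta\ge3$. Let
\[
b=\Bigl\lfloor\frac{\beta-1}{2\mu}\Bigr\rfloor,\qquad E=L+\lceil2n/\rho\rceil+b,
\]
and divide time into \emph{epochs} of $E$ rounds. All the executions in this section have the following form.

\paragraph{Injections.}
Round $t$ has an \emph{offer} of two packets if $\lfloor\rho(t+1)/2\rfloor>\lfloor\rho t/2\rfloor$. At most $\rho w+2$ packets are offered in any $w$ consecutive rounds. Offered packets are injected into station $0$, except that packets from the first $n$ offers of an epoch may instead be injected into other stations or \emph{omitted}. These offers occur in the first $\lceil2n/\rho\rceil$ rounds of the epoch. So every packet injected into a station other than $0$ must be heard before the last $b$ rounds of its epoch, and these stations begin each epoch empty.

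\paragraph{Jamming.}
Each round is declared \emph{ordinary} or \emph{special}. The $j$th ordinary round of the execution is jammed exactly when $\lfloor\lambda j\rfloor>\lfloor\lambda(j-1)\rfloor$. The sequence of special rounds is split into consecutive \emph{blocks} of at most $b$ rounds each. At most a fraction $\lambda$ of each block is jammed, except possibly for the last block of a finite execution.

This conforms to the adversary's type. In any interval, the jammed ordinary rounds exceed a fraction $\lambda$ of the ordinary rounds by at most $1$. The first and last blocks that meet the interval each contribute an excess of at most $\mu b$, and the other blocks contribute none. The total excess is at most $1+2\mu b\le\beta$.

\medskip
Suppose an epoch has $h$ special rounds, $h'$ packets heard in special rounds, and $z$ omitted packets. Its \emph{loss} is $\mu h-h'-z$.

\begin{lemma}\label{lem:loss}
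If there is an infinite execution of this form in which every epoch has loss at least $\Lambda$, then $\eps E\ge\Lambda$.
\end{lemma}

\begin{proof}
Let $h$, $h'$ and $z$ denote the totals over the first $k$ epochs. At least $\rho kE-2-z$ packets are injected, and at most $\mu(kE-h)+1+h'$ are heard. At most $\rho L+\beta$ packets remain queued. So $k\Lambda\le\mu h-h'-z\le\eps kE+\rho L+\beta+3$. Divide by $k$ and let $k\to\infty$.
\end{proof}

We construct executions epoch by epoch. Within an epoch, we keep several candidate injection patterns, each with its own jamming, which all produce the same sequence of void rounds. We choose one of them by the end of the epoch. This is legitimate because the algorithm is deterministic and a station sees only its own injections.

\subsection{Jamming rates above $1/2$}

\begin{theorem}\label{thm:half}
Fix $\lambda_0>1/2$. Suppose that $\lambda\ge\lambda_0$, $\mu/2\le\rho<\mu$, and $n$ and $\beta$ exceed a constant depending on $\lambda_0$. Then every non-adaptive algorithm has latency $\Omega(n\beta/\eps)$ against the adversary of type $(\rho,\lambda,\beta)$. The constant depends only on $\lambda_0$.
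\end{theorem}

\begin{proof}
Choose $0<\gamma\le1/4$ such that $q=2^{2\gamma-1}<\lambda_0$, and let $\sigma=1-q/\lambda_0$. Then
\begin{equation}\label{eq:q}
k\,2^{-(1-\gamma)k}\le q\qquad\text{for all integers }k\ge1 .
\end{equation}
Indeed, this holds for $k=1,2$, and the ratio of consecutive terms from $k=2$ on is at most $\frac32\cdot2^{-3/4}<1$.

Let $m=n-1$. The candidates for an epoch are the vectors $x\in\{0,1\}^m$. One packet of the $j$th offer is injected into station $j$ if $x_j=1$, and is omitted otherwise. We maintain a nonempty set $\cX$ of candidates. Some coordinates are \emph{fixed} and have the same value throughout $\cX$; the others are \emph{free}. The set $\cX$ is kept \emph{dense}: for every set $I$ of free coordinates, each pattern on $I$ occurs in at most a fraction $2^{-(1-\gamma)|I|}$ of $\cX$. Initially, $\cX=\{0,1\}^m$ and all coordinates are free. We repeat the following three steps until the epoch ends.

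\emph{Forming a block.} In each round, let $A$ be the set of free stations $j$ that would transmit if $x_j=1$, given the feedback so far. If $A=\emptyset$, then the round is ordinary, and its outcome is the same for all $x\in\cX$. Otherwise the round is special and we make it void: it is jammed for exactly those $x$ that give it a single transmitter. The block is complete after $b$ special rounds or at the end of the epoch. If it has no rounds, we discard it and stop.

\emph{Removing expensive candidates.} Consider a special round with $|A|=k$. Station $0$ and the fixed stations act in the same way for all $x\in\cX$, and a free station with $x_j=0$ is silent. So at most $k$ patterns on $A$ yield a single transmitter. By density and~\eqref{eq:q}, the round is jammed for at most a fraction $q$ of $\cX$. We keep only the candidates for which at most a fraction $\lambda$ of the block is jammed. By Markov's inequality, they make at least a fraction $\sigma$ of $\cX$.

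\emph{Restoring density.} Take a set $I$ of free coordinates, maximal under inclusion, on which some pattern occurs in at least a fraction $2^{-(1-\gamma)|I|}$ of $\cX$. The empty set qualifies, so $I$ exists. Keep only the candidates with this pattern, and declare $I$ fixed. The new set is dense, because a violation would allow us to enlarge $I$.

Suppose that the epoch ends after $r$ blocks, with $f$ fixed coordinates. Then
\[
2^m\sigma^r2^{-(1-\gamma)f}\le|\cX|\le2^{m-f},
\]
so $r\ge\gamma f/\log_2(1/\sigma)$. If a coordinate $j$ were still free, then by density some $x\in\cX$ would have $x_j=1$. In the execution for this $x$, all rounds of the epoch in which $j$ transmits are void, contrary to the latency bound. So $f=m$, and a single candidate remains.

All blocks but the last have $b$ rounds, no packet is heard in a special round, and at most $m$ packets are omitted. Since $\mu b\ge(\beta-3)/2$, the loss is at least $\mu b(r-1)-m=\Omega(n\beta)$ for large $n$ and $\beta$. Lemma~\ref{lem:loss} gives $E=\Omega(n\beta/\eps)$. Finally, $\rho\ge\eps$ and $\mu\ge\eps$ imply $E-L=\cO((n+\beta)/\eps)$. This is at most $E/2$ for large $n$ and $\beta$.
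\end{proof}

\subsection{Jamming rates up to $1/2$}

\begin{theorem}\label{thm:sum}
Fix $0<\lambda\le1/2$. If $n$, $\beta$ and $1/\eps$ exceed a constant depending on $\lambda$, then every non-adaptive algorithm has latency $\Omega((n+\beta)/\eps)$ against the adversary of type $(\rho,\lambda,\beta)$.
\end{theorem}

\begin{proof}
We give two executions, one with loss $\Omega(n)$ in every epoch and one with loss $\Omega(\beta)$.

For the first, form $m=\lfloor(n-1)/3\rfloor$ disjoint triples of stations other than $0$. The packets of the $j$th offer of an epoch, for $j\le m$, go to two different stations of the $j$th triple. A triple is \emph{settled} once we decide which two. In a round, let $A$ be the set of stations in unsettled triples that would transmit if they were recipients. Let $a$ be the number of transmitters outside unsettled triples. If $A=\emptyset$, then the round is ordinary. Otherwise it is special, clear, and a block by itself, and we make it void as follows.
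\begin{itemize}
\item If $a+|A|\ge2$, settle at most two triples so that at least two stations transmit.
\item If $a=0$ and $A=\{i\}$, settle the triple of $i$ so that $i$ is not a recipient.
\end{itemize}
No packet of an unsettled triple is heard, so the latency bound forces all triples to be settled within the epoch. This takes at least $m/2$ special rounds. No packet is omitted, so the loss is at least $\mu m/2$.

For the second execution, let $g=\lfloor\lambda b\rfloor$ and $h=\lceil g/(2\lambda)\rceil$, so that $g\le h\le b$. There are two candidates: one packet of the epoch's first offer is either injected into station $1$ or omitted. The first $g$ rounds in which station $1$ would transmit this packet are special. We make them void for both candidates, by jamming whenever there is a single transmitter. They all occur before the last $b$ rounds of the epoch, since otherwise the first candidate gives a finite execution that violates the latency bound.

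In each of these rounds, the numbers of transmitters for the two candidates differ by one, so at most one candidate needs jamming. Choose a candidate that needs at most $g/2\le\lambda h$ jammed rounds. Complete the block by making the next $h-g$ rounds special and clear. All the other rounds are ordinary. The loss is at least
\[
\mu h-(h-g)-1=g-\lambda h-1\ge g/2-2=\Omega(\beta).
\]

By Lemma~\ref{lem:loss}, $E=\Omega((n+\beta)/\eps)$. For $\eps\le1/4$ we have $\rho\ge1/4$, so $E-L=\cO(n+\beta)$. This is at most $E/2$ for small $\eps$.
\end{proof}

Theorems~\ref{thm:token}--\ref{thm:sum} together give the following.

\begin{corollary}
Fix $\lambda\in(0,1)\setminus\{1/e,1/2\}$, and let $n$, $\beta$ and $1/\eps$ exceed a constant depending on $\lambda$. The least latency of a non-adaptive algorithm that knows the adversary's type lies between the bounds in Table~\ref{tab:results}. The ratio of the two bounds is $\cO(\ell\log n)$ for $\lambda<1/e$, it is $\cO(\ell)$ for $1/e<\lambda<1/2$, and it is $\cO(1)$ for $\lambda>1/2$.
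\end{corollary}

\section{Conclusion}\label{sec:end}

Bounded latency against all adversaries with $\rho+\lambda<1$ requires neither control bits nor knowledge of the adversary. Control bits do matter for the size of the latency, and the cost of doing without them changes at the jamming rates $1/e$ and $1/2$.

Several questions remain. The bound for \textsc{Escalate}$(p)$ is polynomially larger than the bounds for a known type, and we do not know how much of this gap is necessary. We have not settled the logarithmic factors in Table~\ref{tab:results} or the optimal latency at the two critical rates. The sequences of Lemma~\ref{lem:select} can be found by exhaustive search, but we have no efficient deterministic construction of them.

\end{document}
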